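# A Near-√n Gap between Deterministic and Randomized Compression in Gradient-Based Nash Equilibrium Seeking under Restricted Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic and stochastic compressors are usually covered by a single assumption in distributed Nash equilibrium (NE) seeking. We show that they can lead to polynomially different communication costs. We consider $n$ agents with scalar actions on a known, strongly connected directed graph. The game mapping is restricted strongly monotone, each agent's own partial gradient is Lipschitz, and the resulting condition number is a fixed constant, at least 8. Agents access their costs through gradient evaluations, for polynomially many rounds, and bits are counted on every link they cross. For accuracy $e^{-n}\le\varepsilon\le1/24$, we prove that every deterministic algorithm needs $\tilde\Omega(n^{5/2}\log(1/\varepsilon))$ bits in the worst case. With shared randomness, $\tilde O(n^2\log(1/\varepsilon))$ bits suffice in expectation. Both bounds are tight up to logarithmic factors on every such graph.

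## I. INTRODUCTION

Noncooperative games model electricity markets, communication networks and other systems in which agents minimize coupled costs. In distributed NE seeking, an agent learns about the actions of the others only through its neighbors. Communication then becomes a bottleneck as the number $n$ of agents grows.

Linear convergence is known under two mild conditions [2], [3]: the game mapping is restricted strongly monotone with constant $\mu$, and each agent's partial gradient is $L$-Lipschitz. For such games, Chen et al. [1] proposed the compressed algorithm C-DNES over directed graphs. Their analysis treats stochastic quantization together with deterministic compressors such as Top-$k$ and norm-sign, and their simulations save an order of magnitude in bits. For strongly monotone games, Ren et al. [5] reduced each message to $O(\log n)$ bits, at the price of slower convergence. Balani et al. [6] compressed strategy increments exchanged through a server.

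These results leave open how many bits are needed in total. Let $\kappa=L/\mu$. The Lipschitz constant of the whole game mapping can be $\sqrt nL$, so operator extrapolation [4] is guaranteed to converge in $O(\sqrt n\kappa\log(1/\varepsilon))$ iterations. Delivering even one bit per coordinate to every agent in each of these iterations costs order $n^{5/2}$ bits. Information-theoretic bounds of the kind developed for distributed optimization [7]–[9] give order $n^2$. We know of no better bound on either side for this class.

We show that both exponents are correct, and that randomness decides which one applies. Our contributions are as follows.

1. For $\kappa\ge8$, $\varepsilon\le1/24$ and large $n$, every deterministic gradient-based algorithm with $Q\le\exp(n^{1/10})$ rounds needs $\Omega(n^{5/2}\log(1/\varepsilon)/\log^7(nQ))$ bits. The messages and update rules are arbitrary, and the graph may be complete.
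2. For every $\kappa$, we give an algorithm that uses shared randomness and knowledge of the graph, and sends $\tilde O(n^2\kappa\log(1/\varepsilon))$ bits in expectation. Its iteration count matches that of operator extrapolation up to logarithms. On average, each link carries only $\tilde O(\sqrt n)$ bits per iteration for an $n$-dimensional action profile.
3. A deterministic version of this algorithm and an entropy bound show that, for fixed $\kappa\ge 8$, neither exponent can be improved.

A gap between deterministic and randomized methods is known for the query complexity of nonsmooth nonconvex optimization; see [10] and its references. In our setting the two versions of the algorithm use the same number of gradients, and the gap is in communication.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. For sequences, $\langle u,v\rangle=\sum_t\langle u_t,v_t\rangle$ and $\|u\|^2=\langle u,u\rangle$. The delay operator is $(qu)_t=u_{t-1}$. We set $\operatorname{sgn}0=1$ and $\operatorname{dist}(y,\emptyset)=\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(n\kappa)$.

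## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

**Assumption 1.** The $n\ge2$ agents communicate over a strongly connected directed graph, which they all know.

Agent $i$ has a cost $J_i(x_i,x_{-i})$ with $x_i\in\mathbb R$. Write $F_i=\partial J_i/\partial x_i$, and let $F=(F_1,\dots,F_n)$ be the game mapping.

**Definition 1.** An *algorithm* runs for $Q$ rounds. In each round, agent $i$ chooses a *query* $y\in\mathbb R^n$, observes $F_i(y)$, and sends a possibly empty bit string on each outgoing link. These choices may depend arbitrarily on what the agent has seen. Its last query $x_{(i)}$ is its estimate of the NE. The *cost* is the total length of all strings on all links. A *randomized* algorithm may use a shared source of randomness, and a *deterministic* one uses no randomness.

Local computation is free. The definition includes C-DNES with any finite encoding of its messages.

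### B. Compressors

We use the Poisson functional representation of Li and El Gamal [11]. Fix a law $P_0$, and let the parties share independent samples $Z_1,Z_2,\ldots\sim P_0$ and a Poisson process. A sender who knows $P\ll P_0$ can select an index $K$ such that $Z_K\sim P$ and $\mathbb E\log_2K\le D(P\|P_0)+2$, where the divergence is in bits.

**Lemma 1.** For each $\sigma>0$ there is a compressor $\mathcal C_\sigma(v)=v+\sigma w$ on $\mathbb R^d$, where $w$ is standard Gaussian and independent of $v$ and of the past. It uses fresh shared randomness and a prefix-free message of expected length at most $C(1+\|v\|^2/\sigma^2)$. For $d=1$, expected length $C\log(2+|v|/\sigma)$ suffices.

*Proof.* Take $P=N(v,\sigma^2I)$ and $P_0=N(0,\sigma^2I)$, and encode $K$ with at most $2\log_2K+1$ bits. For $d=1$, first send $\lfloor v/\sigma\rfloor$ and then compress the remainder. ∎

### C. Problem Statement

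We consider the games of [1], with a known bound on the initial distance.

**Assumption 2.** Each $J_i$ is strongly convex and continuously differentiable in $x_i$.

**Assumption 3.** There is an NE $x^\star$ with $\|x^\star\|\le R$, and
$$\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2\quad\text{for all }x\in\mathbb R^n.$$

**Assumption 4.** Each $F_i:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz.

Thus $F(x^\star)=0$ and $\kappa=L/\mu\ge1$. Our $L$ agrees with the constant $L_m$ of [1] up to a factor $\sqrt2$. The agents know $L,\mu,R$. An algorithm has *accuracy* $\varepsilon$ if, for every game satisfying Assumptions 2–4,
$$\frac1n\sum_i\mathbb E\|x_{(i)}-x^\star\|^2\le\varepsilon^2R^2 .$$
We seek the least worst-case expected cost of such an algorithm.

## III. NASH EQUILIBRIUM SEEKING WITH HALF-DIFFERENCE COMPRESSION

### A. Routing

Fix a spanning in-tree and a spanning out-tree with the same root. Process the in-tree from its leaves. Each agent forms a set consisting of itself and the agents passed up by its children. If this set has at least $\sqrt n$ members, or the agent is the root, the agent becomes the *leader* of the set. Otherwise it passes the set to its parent.

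There are at most $\sqrt n+1$ leaders. Fewer than $\sqrt n$ agents use any one link to reach their leaders. A leader reaches everyone by sending up the in-tree and down the out-tree.

### B. The Algorithm

Let $c_0\le1\le C_0$ be absolute constants, chosen in the proof of Theorem 2. Let $T\ge55$ be the least integer with $T\ge C_0\sqrt n\,\kappa\ln^4T$, and put
$$\lambda=\ln T,\qquad a=\frac12-\frac1\lambda,\qquad G=(1-q)^{-a}=\sum_{k\ge0}g_kq^k,$$
$$h=\frac{c_0}{\lambda^2},\qquad \eta=\frac{h}{\sqrt nL},\qquad \nu^2=\frac{R^2}{nT},\qquad \sigma^2=\frac{R^2}{h\sqrt n\,T}. \tag{1}$$

---

**Algorithm 1.** Start from $\bar x=0$ and repeat the following epoch $\lceil\log_2(1/\varepsilon)\rceil$ times.

1. Compute $\nu,\sigma$ from the current $R$. Draw independent $z_t\sim N(0,\sigma^2I)$, $t\le0$, from the shared randomness.
2. For $t=1,\dots,T$:
   - Every agent forms $y_t=\bar x+\sum_{k\ge0}g_kz_{t-1-k}$.
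   - Agent $i$ sends $u_{t,i}=\mathcal C_\nu(-\eta F_i(y_t))$ to its leader.
   - Each leader applies $\mathcal C_\sigma$ to its block of coordinates of $\sum_{k=0}^{t-1}g_ku_{t-k}$ and sends the result to everyone. These blocks form $z_t$.
3. Set $\bar x\leftarrow\frac1T\sum_ty_t$ and $R\leftarrow R/2$.

**Output:** $\bar x$.

---

In the *deterministic version*, $u_{t,i}$ is $-\eta F_i(y_t)$ rounded to the nearest multiple of $R/(T\sqrt n)$. It is sent to everyone, and $z=Gu$, with $z_t=0$ for $t\le0$.

Set $u_t=0$ outside $1\le t\le T$, and translate coordinates so that $\bar x=0$. A randomized epoch then has the compact form
$$y_t=x_t+\zeta_t,\qquad x=qG^2u,\qquad \zeta=\sigma qGw,\qquad u_t=-\eta F(y_t)+\nu\xi_t, \tag{2}$$
where all $w_t$ and $\xi_t$ are independent standard Gaussian vectors.

**Remark 1.** The transmitted sequence is roughly a difference of order one half of the iterates. This order makes the signal cheap to send while the compression noise accumulates only logarithmically. We borrow the splitting of a running sum into two square roots from private continual counting [12].

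Later gradients can become correlated with old compression noise. The extra noise $\nu\xi_t$ limits this effect, as in adaptive data analysis [13]. We measure the correlation by Fisher information and the logarithmic Sobolev inequality, in the spirit of [14].

## IV. COMMUNICATION ANALYSIS

### A. Technical Lemmas

**Lemma 2.** We have $\sum_kg_k^2\le\lambda$. If $u$ vanishes outside $1\le t\le T$ and $x=qG^2u$, then
$$\|u\|\le2\|Gu\|,\qquad \|(1-q)x\|\le2\|Gu\|, \tag{3}$$
$$\|x_t\|^2\le\lambda\|Gu\|^2,\qquad \Big\|\sum_tu_t\Big\|^2\le10\lambda\|Gu\|^2, \tag{4}$$
$$\langle u,x\rangle\ge\lambda^{-1}\|Gu\|^2-2\lambda^2\|(1-q)u\|^2. \tag{5}$$

*Proof.* For $0<b<1$, the $k$th coefficient of $(1-q)^{-b}$ is $\prod_{j\le k}(1-\frac{1-b}j)\le(k+1)^{b-1}$. Since $\lambda\ge4$, this gives $\sum g_k^2\le1+\lambda/2\le\lambda$. The bound on $x_t$ follows by Cauchy–Schwarz.

Next, $\sum_tu_t=((1-q)^{-(1-a)}Gu)_T$. The squares of the first $T$ coefficients of $(1-q)^{-(1-a)}$ sum to at most $\sum_{k\le T}k^{-1+2/\lambda}\le e^2(1+\lambda)$. This proves (4).

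For the rest, use Parseval's identity with $q$ on the unit circle. Put $\rho=|1-q|\le2$, so that $|G|=\rho^{-a}$. Then (3) is immediate. Since $|\arg G^2|\le\pi a$,
$$\operatorname{Re}(qG^2)\ge(\cos\pi a-\rho)|G|^2\ge(2/\lambda-\rho)|G|^2 .$$
If $\rho\le1/\lambda$, this is at least $|G|^2/\lambda$. Otherwise $\rho|G|^2=\rho^{2/\lambda}\le2\le2\lambda^2\rho^2$. In both cases $\operatorname{Re}(qG^2)\ge|G|^2/\lambda-2\lambda^2\rho^2$, which gives (5). ∎

The next lemma controls the compression noise. It is the only step of the convergence analysis that needs more than the Lipschitz constant $\sqrt nL$ of $F$.

**Lemma 3.** Under Assumption 4, the process (2) satisfies, with $\mathcal E=\mathbb E\|Gu\|^2$,
$$|\mathbb E\langle u,\zeta\rangle|\le R\sqrt{\lambda\mathcal E}, \tag{6}$$
$$\eta^2\sum_{t=2}^T\mathbb E\|F(x_t+\zeta_t)-F(x_t+\zeta_{t-1})\|^2\le CR^2. \tag{7}$$

*Proof.* See Appendix A. ∎

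The following lemma supplies the hard games.

**Lemma 4.** Let $n$ be sufficiently large, $Q\le\exp(n^{1/10})$, $\Lambda=\ln(nQ)$ and $X=cn^{5/2}/\Lambda^6$. For every deterministic algorithm with at most $Q$ rounds, there are $\theta\in B(0,\frac52\sqrt n)$ and a mapping $f(y)=y-\Theta(y)$ with the following properties.

- **(a)** Each $\Theta_i$ is $\frac12$-Lipschitz. Moreover, $\Theta=0$ outside $B(0,4\sqrt n)$, and $\Theta=\theta$ on $B(\theta,\sqrt n/4)$.
- **(b)** $\langle f(y),y-\theta\rangle\ge\frac14\|y-\theta\|^2$ for all $y$.
- **(c)** When run on $f$, the algorithm queries $B(\theta,\sqrt n/4)$ only after it has sent at least $X$ bits.

*Proof.* See Appendix B. ∎

### B. Main Results

**Theorem 1.** There are absolute constants $c,n_0$ such that the following holds under Assumption 1. Let $n\ge n_0$, $\kappa\ge8$, $\varepsilon\le1/24$ and $Q\le\exp(n^{1/10})$. Every deterministic $Q$-round algorithm with accuracy $\varepsilon$ has cost at least
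$$c\,\frac{n^{5/2}\ln(1/\varepsilon)}{\ln^7(nQ)}$$
on some game satisfying Assumptions 2–4.

*Proof.* By rescaling, it suffices to treat $L=3/2$, $\mu=3/16$ and $R=3\sqrt n$. Put $a_p=n^{-2p}$, and let $P$ be the largest integer with $a_{P-1}\ge12\varepsilon$. Then $P\ge c\ln(1/\varepsilon)/\ln n$.

*1) Construction.* Start with $F^0(y)=y$, $\theta^0=0$ and $U_0=\mathbb R^n$. Suppose that $F^p(y)=y-\theta^p$ on $U_p$, and that the algorithm has been run on $F^p$ for some rounds without querying $U_p$. Consider continuing the run on
$$F^{p+1}(y)=F^p(y)-a_p\Theta\big((y-\theta^p)/a_p\big).$$
With the history and $F^p$ fixed, the continuation is a deterministic algorithm that queries $f=\mathrm{id}-\Theta$. Choose $\Theta,\theta$ for it by Lemma 4, and put
$$\theta^{p+1}=\theta^p+a_p\theta,\qquad U_{p+1}=B(\theta^{p+1},a_p\sqrt n/4).$$
We have $U_{p+1}\subset B(\theta^p,4a_p\sqrt n)\subset\operatorname{int}U_p$. Hence the earlier answers are unchanged, and $F^{p+1}(y)=y-\theta^{p+1}$ on $U_{p+1}$.

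Continue the run until at least $X$ further bits have been sent, or the algorithm ends. By (c), no query so far lies in $U_{p+1}$. After $P$ such steps, set
$$F=F^P,\qquad x^\star=\theta^P,\qquad J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt .$$

*2) The assumptions hold.* The $p$th correction is locally constant outside $U_p$ and inside $U_{p+1}$. So at almost every point at most one correction has a nonzero derivative, and $y_i-F_i(y)$ is $\frac12$-Lipschitz. This gives Assumptions 2 and 4.

Also $\|x^\star\|\le3\sqrt n$, and $F(y)=y-x^\star$ on $U_P$. For $y\in U_p\setminus U_{p+1}$, put $d=\|y-\theta^{p+1}\|\ge a_p\sqrt n/4$. On this set $F$ is a rescaled copy of the $p$th mapping $f$, so $\|F(y)\|\le\frac32\sqrt n\,d$. Furthermore, $\|x^\star-\theta^{p+1}\|\le3\sqrt n\,a_{p+1}\le12d/n^2$. By (b), for large $n$,
$$\langle F(y),y-x^\star\rangle\ge\tfrac14d^2-18n^{-3/2}d^2\ge\tfrac3{16}\|y-x^\star\|^2 .$$

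*3) Cost.* If fewer than $PX$ bits are sent, all queries lie outside $U_P$. Every estimate then has error greater than $a_{P-1}R/12\ge\varepsilon R$, a contradiction. ∎

**Theorem 2.** Under Assumptions 1–4, for $\varepsilon\le1/2$, both versions of Algorithm 1 have accuracy $\varepsilon$. They use $O(\sqrt n\,\kappa\ln^4(n\kappa)\ln(1/\varepsilon))$ iterations of at most $2n$ rounds each, and fewer than $2n$ links. In the randomized version, each link carries
$$O\big(n\kappa\ln^5(n\kappa)\ln(1/\varepsilon)\big)$$
bits in expectation. In the deterministic version, this bound is multiplied by $\sqrt n$.

*Proof.* Consider a randomized epoch. Condition on its starting point and use (2). Put $\bar R^2=R^2+\|\bar x-x^\star\|^2$.

*1) Variation of $u$.* We claim that
$$\mathbb E\|(1-q)u\|^2\le C(\bar R^2+h^2\lambda\mathcal E). \tag{8}$$
The noise $\nu\xi$ contributes at most $CnT\nu^2=CR^2$. For the two end terms, (4) gives
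$$\eta^2\mathbb E\|F(y_t)\|^2\le3h^2(\lambda\mathcal E+\lambda n\sigma^2+\bar R^2),$$
and $h^2\lambda n\sigma^2\le R^2$ by (1). For $2\le t\le T$, insert $F(x_t+\zeta_{t-1})$ between $F(y_t)$ and $F(y_{t-1})$. The first differences are bounded by (7). The second ones contribute at most $Ch^2\mathcal E$ by (3). This proves (8).

*2) Convergence.* Since $\xi_t$ is independent of $y_t$, Assumption 3 gives
$$\eta\mu\sum_t\mathbb E\|y_t-x^\star\|^2\le\mathbb E\Big\langle\sum_tu_t,x^\star\Big\rangle-\mathbb E\langle u,\zeta\rangle-\mathbb E\langle u,x\rangle. \tag{9}$$
By (4)–(6) and (8), the right side is at most
$$C\bar R\sqrt{\lambda\mathcal E}-\mathcal E/\lambda+C\lambda^2\bar R^2+C\lambda^3h^2\mathcal E,$$
with $C$ independent of $c_0,C_0$. Choose $c_0$ so that the last term is at most $\mathcal E/(4\lambda)$. Young's inequality then yields
$$\eta\mu\sum_t\mathbb E\|y_t-x^\star\|^2+\frac{\mathcal E}{2\lambda}\le C\lambda^2\bar R^2. \tag{10}$$
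Suppose inductively that $\mathbb E\|\bar x-x^\star\|^2\le R^2$, and average (10) over the starting point. We have $\eta\mu T\ge c_0C_0\lambda^2$. For large $C_0$, the new $\bar x$ therefore has mean square error at most $R^2/4$. We also obtain $\mathbb E\|Gu\|^2\le C\lambda^3R^2$.

*3) Cost.* By Lemma 1, the messages of all leaders in one epoch have expected total length at most
$$C\big(\sqrt n\,T+\mathbb E\|Gu\|^2/\sigma^2\big)\le C\lambda\sqrt n\,T .$$
Moreover, $\mathbb E|\eta F_i(y_t)|^2\le\mathbb E\|u\|^2\le C\lambda^3R^2$. By Lemma 1 and Jensen's inequality, each scalar message has expected length at most $C\lambda$. A link carries fewer than $\sqrt n$ scalar messages per iteration, and carries each leader's message at most twice. Its expected load per epoch is thus $O(\lambda\sqrt nT)=O(n\kappa\lambda^5)$.

*4) Deterministic version.* Now $\zeta=0$, and $\nu\xi_t$ is replaced by a rounding error $e_t$ with $\|e_t\|\le R/T$. Inequality (8) still holds. The right side of (9) gains the term
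$$\sum_t\langle e_t,y_t-x^\star\rangle\le\frac{\eta\mu}2\sum_t\|y_t-x^\star\|^2+\frac{R^2}{2\eta\mu T}.$$
So (10) holds with another constant. Each $u_{t,i}$ then needs $O(\lambda)$ bits, and a link carries at most $2n$ of them per iteration. ∎

The usual entropy argument [7] shows that the randomized version is nearly optimal for fixed $\kappa$.

**Proposition 1.** For $n\ge n_0$ and $\varepsilon\le1/24$, every randomized $Q$-round algorithm with accuracy $\varepsilon$ has worst-case expected cost at least $cn^2\ln(1/\varepsilon)/\ln(nQ)$.

*Proof.* Take $F(y)=\mu(y-\theta)$ with $\theta$ uniform on $[-R/\sqrt n,R/\sqrt n]^n$. At least half of the agents have mean square error at most $2\varepsilon^2R^2$. Fix such an agent $i$, and condition on $\theta_i$ and the shared randomness. By the Gaussian maximum entropy bound, the messages it receives carry at least
$$\frac{n-1}2\ln\frac1{2\pi e\varepsilon^2}\ge\frac{n-1}2\ln\frac1\varepsilon$$
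nats about $\theta_{-i}$.

An inbox of $j$ bits is described by $j$ triples (round, sender, bit), so there are at most $(2nQ)^j$ such inboxes. The entropy of the inbox is therefore at most $\ln2+\ln(4nQ)\,\mathbb Ej$. Sum over these agents. ∎

**Corollary 1.** Fix $\kappa\ge8$ and $p\ge3$, and let $e^{-n}\le\varepsilon\le1/24$. Under Assumptions 1–4, among algorithms with at most $n^p$ rounds, the optimal cost as $n\to\infty$ is
$$\tilde\Theta\big(n^{5/2}\log(1/\varepsilon)\big)\ \text{ deterministically},\qquad \tilde\Theta\big(n^2\log(1/\varepsilon)\big)\ \text{ with shared randomness}.$$

**Remark 2.** Theorem 1 covers C-DNES with Top-$k$ or norm-sign compression and a deterministic initialization. It also covers every deterministic acceleration of these schemes. It is an asymptotic worst-case statement, so it does not conflict with the simulations in [1].

Algorithm 1 asks for more coordination than C-DNES, namely spanning trees and shared randomness. Its compressor has a prescribed absolute error, whereas [1] assumes a relative one.

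## V. CONCLUSION AND FUTURE WORK

For restricted strongly monotone games with agent-wise Lipschitz gradients and fixed $\kappa\ge8$, randomness reduces the bit cost of gradient-based NE seeking in polynomially many rounds by a factor $\sqrt n$, up to logarithms. This holds on every strongly connected directed graph.

Our lower bounds do not address growth in $\kappa$. We also do not know whether the gap persists for strongly monotone games, or for agents who know their entire cost functions.

## VI. APPENDIX

### A. Proof of Lemma 3

The vector $(\zeta_1,\dots,\zeta_T)$ is Gaussian with covariance $\sigma^2\Gamma\otimes I$, where $\Gamma$ is the positive definite Toeplitz matrix with symbol $|G|^2$. Thus $\Gamma_{tt}\le\lambda$ and $\langle u,\Gamma u\rangle=\|Gu\|^2$.

Given $\zeta$, the sequence $u$ has density
$$p(u\mid\zeta)=(2\pi\nu^2)^{-nT/2}\prod_t\exp\Big(-\frac{\|u_t+\eta F(x_t+\zeta_t)\|^2}{2\nu^2}\Big),$$
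where $x_t$ depends only on $u_1,\dots,u_{t-1}$. Almost everywhere, its score is
$$S_t=\nabla_{\zeta_t}\ln p=-(\eta/\nu)\,DF(y_t)^\top\xi_t .$$
Given $\zeta$, the $S_t$ are martingale differences. Each row of the Jacobian $DF$ has norm at most $L$. Hence
$$\mathbb E\langle S_s,S_t\rangle=0\ \ (s\ne t),\qquad \mathbb E\|S_t\|^2\le\mathcal I:=h^2/\nu^2. \tag{11}$$
By (1), $\sigma^4T\mathcal I=R^2$.

*Proof of (6).* Gaussian integration by parts gives $\mathbb E\langle u,\zeta\rangle=\sigma^2\mathbb E\langle u,\Gamma S\rangle$. By Cauchy–Schwarz and (11), its absolute value is at most $\sigma^2\sqrt{\mathcal E}\sqrt{\lambda T\mathcal I}=R\sqrt{\lambda\mathcal E}$.

*Proof of (7).* Fix $t$. The law of $\Delta=\zeta_t-\zeta_{t-1}$ is $\gamma=N(0,v\sigma^2I)$, where $v$ is the sum of the squared coefficients of $(1-q)^{1-a}$. So $1\le v\le4$.

Write $\zeta_s=\zeta_s^\perp+b_s\Delta$, with $\zeta^\perp$ independent of $\Delta$. The numbers $vb_s$ are Fourier coefficients of a function of modulus $|1-q|\,|G|^2\le\sqrt2$. Hence $\sum_sb_s^2\le2$. By stationarity, $b_t=-b_{t-1}=\frac12$ and $\zeta_t^\perp=\zeta_{t-1}^\perp$.

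Let $\pi$ be the conditional law of $\Delta$ given $(u,\zeta^\perp)$. Its density relative to $\gamma$ is proportional to $p(u\mid\zeta)$. The Gaussian logarithmic Sobolev inequality [21] states that $D(\pi\|\gamma)\le\frac{v\sigma^2}2\mathbb E_\pi\|\nabla\ln(d\pi/d\gamma)\|^2$, in nats. With (11),
$$\mathbb E\,D(\pi\|\gamma)\le\frac{v\sigma^2}2\,\mathbb E\Big\|\sum_sb_sS_s\Big\|^2\le4\sigma^2\mathcal I .$$
For fixed $(u,\zeta^\perp)$, the function
$$\varphi_i(\Delta)=F_i(x_t+\zeta_t^\perp+\Delta/2)-F_i(x_t+\zeta_t^\perp-\Delta/2)$$
is odd and $L$-Lipschitz. Gaussian concentration gives $\mathbb E_\gamma\exp(\varphi_i^2/(4vL^2\sigma^2))\le\sqrt2$. The inequality $\mathbb E_\pi Z\le D(\pi\|\gamma)+\ln\mathbb E_\gamma e^Z$ then gives
$$\mathbb E\varphi_i^2\le CL^2\sigma^2(1+\sigma^2\mathcal I).$$
Summing over $i$ and $t$ bounds the left side of (7) by $Ch^2(T\sigma^2+R^2)\le CR^2$. ∎

### B. Proof of Lemma 4

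We use a resisting oracle [15] whose equilibrium is the end of a random walk. Wherever many agents query close together, the oracle adds a large vector pointing away from the current position of the walk. This term resembles the wall function of [16]. Its location could leak one agent's information to the others, and the main step is to bound this leak.

Put
$$\beta=10^{-5},\qquad \ell=\Lambda n^{1/4},\qquad r=50\Lambda\ell,\qquad N=16Q^2/\beta,$$
$$M=\Big\lfloor\frac n{(100r)^2}\Big\rfloor,\qquad s=M^{-1/2},\qquad k=\Big\lfloor\frac{c_1n}{\Lambda^2}\Big\rfloor,$$
where $c_1$ is a small absolute constant. Since $\ln n\le\Lambda\le2n^{1/10}$, for large $n$ we have
$$M,k\ge1,\qquad s\ge100r/\sqrt n,\qquad s^4n\ge\Lambda^8,\qquad Mnk\ge X .$$

Let $b_1,\dots,b_{M+1}$ be independent and uniform in $\{\pm1\}^n$. Define
$$m_t=s(b_1+\dots+b_t),\qquad \theta=m_M+b_{M+1}.$$
We follow the algorithm for $M$ *stages*. A stage ends with the first round by whose end more than $nk$ bits have been sent in that stage. If the algorithm ends, so does the current stage, and the remaining stages are empty. Below, only queries made in these stages are considered.

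*1) The oracle.* In each round, after the queries are chosen and before they are answered, we append some *centers* to a list $p_1,p_2,\ldots$. Let $p_j$ be appended in round $\tau_j$ of stage $t_j$, and put $v_j=\operatorname{sgn}(p_j-m_{t_j})$, coordinatewise.

We interpolate by a partition of unity, in the spirit of [17]. With $\delta_0=1/(e^{r/\ell}-1)$, let
$$\psi_j(y)=\min\Big\{1,\ \delta_0\big(e^{(3r-\|y-p_j\|)/\ell}-1\big)_+\Big\},\qquad \phi_j=\psi_j\prod_{l<j}(1-\psi_l).$$
Then $\psi_j=1$ on $B(p_j,2r)$ and $\psi_j=0$ outside $B(p_j,3r)$. Also $\sum_j\phi_j\le1$, with equality within distance $2r$ of any center.

Let $\mathcal S_i^\tau$ be the set of queries of agent $i$ before round $\tau$, and let $\mathcal S_i^\infty$ be the set of all its queries. Define
$$\chi_i^\tau(y)=\min\{1,\operatorname{dist}(y,\mathcal S_i^\tau)^2/\ell^2\},\qquad \varrho(y)=\min\{1,(4-\|y\|/\sqrt n)_+\},$$
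$$W_i=\frac\ell{24}\sum_j\phi_j\,\chi_i^{\tau_j}\,v_{j,i},\qquad \Theta_i=\varrho\cdot(\chi_i^\infty\theta_i-W_i).$$
At a query $y$ made by agent $i$ in round $\tau$, every $\chi_i^{\tau'}$ with $\tau'>\tau$ vanishes. Therefore
$$f_i(y)=y_i+\varrho(y)\frac\ell{24}\sum_{j:\,\tau_j\le\tau}\phi_j(y)\chi_i^{\tau_j}(y)v_{j,i}. \tag{12}$$
We can thus answer by (12) during the run, consistently with the final $f$. In stage $t$, the answer depends only on the centers so far, on the agent's own queries, and on the signs $b_{1,i},\dots,b_{t,i}$.

*2) Choice of centers.* Call a point *popular* in round $\tau$ if at least $\beta n$ agents have queried within distance $\ell$ of it in rounds up to and including $\tau$.

**Claim 1.** The centers of stage $t$ can be chosen as functions of $b_1,\dots,b_t$ so that:

- **(i)** each round adds at most $16Q/\beta$ centers, so there are at most $N$ in all;
- **(ii)** every point popular in a round is within distance $2r$ of a center added in that round;
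- **(iii)** given $b_1,\dots,b_{t-1}$, these centers lie in a set of at most $Ne^{n/16}$ points that does not depend on $b_t$.

*Proof.* We combine multiplicative weights, used as in [18], with locality-sensitive hashing [19]. Fix $b_1,\dots,b_{t-1}$, and hence the whole history before stage $t$.

A *candidate* $e$ consists of an agent $i$, a value of $b_{t,i}$, and a possible inbox of that agent for this stage, with $|e|\le nk$ bits. Give it weight $(4nQ)^{-|e|}$. There are at most $(2nQ)^j$ inboxes of $j$ bits, so the total weight is at most $4n$.

By (12), each candidate can be simulated from the centers alone; we extend the agents' rules arbitrarily to impossible histories. Let $\mathcal S(e)$ be its queries so far, including those of earlier stages and the current round. Call $z$ *heavy* if the candidates with $\operatorname{dist}(z,\mathcal S(e))\le r$ carry at least a fraction $\beta/16$ of the weight.

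In each round, we update the weights as described below until every popular point is heavy. We then append a maximal set of heavy points with pairwise distances greater than $2r$, chosen by a fixed rule from the weights and the sets $\mathcal S(e)$. Each candidate is counted for at most $Q$ of these points, which gives (i). Maximality gives (ii).

*The update.* Suppose that $z$ is popular but not heavy. Let $H(y)$ consist of $K=\lceil5\Lambda\rceil$ independent bits of the form
$$\big\lfloor(\langle g,y\rangle+U)/r\big\rfloor\bmod2,$$
with $g$ standard Gaussian and $U$ uniform on $[0,2r]$. Such a bit differs at $y$ and $z$ with probability $\mathbb E\operatorname{dist}(Z,2\mathbb Z)$, where $Z=\langle g,y-z\rangle/r$. This is at most $\ell/r$ if $\|y-z\|\le\ell$. If $\|y-z\|\ge r$, it is at least
$$\tfrac2\pi\,\mathbb E\sin^2(\pi Z/2)\ge\tfrac1\pi(1-e^{-\pi^2/2})\ge\tfrac14 .$$

Let $A$ be the set of candidates having a query with hash value $H(z)$. Call $H$ *good* if at least $\beta n/2$ actual agents have such a query and $A$ carries at most a fraction $\beta/8$ of the weight. We have $K\ell/r\le1/8$ and $Q(3/4)^K\le\beta/64$. By Markov's inequality, each of the two requirements fails with probability at most $1/4$. We take a good $H$ and double all weights in $A$.

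*Number of updates.* Stop at any moment of the stage, before that round's messages are sent. Let $e_i$ be the candidate with agent $i$'s true sign and current inbox. It reproduces all of that agent's queries so far, and $\sum_i|e_i|\le nk$. The potential
$$\Phi=\frac1n\sum_i\ln\frac{\text{total weight}}{\text{weight of }e_i}$$
is nonnegative and starts at no more than $(k+1)\ln(4nQ)$. Each update lowers it by at least $\frac\beta2\ln2-\ln(1+\beta/8)\ge\beta/5$. Hence the stage has at most $C\Lambda k$ updates.

*Recording the updates.* We keep a record from which all weights, candidate queries and centers can be reconstructed without knowing $b_t$. Fix the current round and the record so far. At most $2^n$ values of $b_t$ lead to this situation and require an update. For each of them, fix one popular point $z$ that is not heavy.

A list of $n+1$ independent hash functions contains a good one for each of these values with probability at least $1-2^n2^{-(n+1)}>0$. Fix such a list. It depends only on the round and the record.

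We record an update by its round, the index of $H$ in the list, and the value $H(z)$. These determine $A$, so the reconstruction continues by induction. Each entry takes at most $Q(n+1)2^K\le e^{C\Lambda}$ values. There are thus at most $e^{C\Lambda^2k}\le e^{n/16}$ records if $c_1$ is small. This proves (iii). ∎

*3) Choice of signs.* We show that, with positive probability, all of the following hold.

- **(E1)** For every $j$, at least $n/4$ coordinates satisfy $|p_{j,i}-m_{t_j,i}|\ge s$.
- **(E2)** Every query and every center is at distance at least $\sqrt n/2$ from $\theta$.
- **(E3)** $\sum_i\theta_i^4\le36n$, and $\|\theta-m_t\|_\infty\le4\sqrt\Lambda$ for $0\le t\le M$.
- **(E4)** For every $j$ and every $y\in B(p_j,3r)$,
$$\Big|\sum_i\chi_i^{\tau_j}(y)\,v_{j,i}\,(\theta_i-m_{t_j,i})\Big|\le sn/16 .$$

For a point $p$ fixed before $b_t$, each coordinate independently satisfies $|p_i-m_{t,i}|\ge s$ with probability at least $1/2$. By Hoeffding's inequality and Claim 1(iii), (E1) fails with probability at most $MNe^{n/16}e^{-n/8}=o(1)$. The same argument with $b_{M+1}$ shows that (E2) fails with probability at most $(nQ+N)e^{-n/8}=o(1)$.

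The coordinates of $\theta-m_t$ are independent Rademacher sums of variance at most 2, and they are independent of the first $t$ stages. In particular, $\mathbb E\theta_i^4\le12$. By the inequalities of Markov and Hoeffding, (E3) fails with probability at most $1/3+o(1)$.

For (E4), condition on the first $t$ stages and fix a center $p=p_j$ of stage $t$. We use a perceptron covering argument, as in [20]. Put $\alpha=s/(128\sqrt\Lambda)$ and $\delta=\alpha\ell^2/3$. For $y\in B(p,3r)$, only the earlier queries $x\in B(p,4r)$ affect the numbers $\chi_i^{\tau_j}(y)$.

Start from $\hat y=p$. While one of these queries has $|\langle y-\hat y,x-p\rangle|>\delta$, add $\pm\delta(x-p)/(16r^2)$ to $\hat y$, with the sign of that inner product. Each step lowers $\|y-\hat y\|^2$ by at least $\delta^2/(16r^2)$. So there are at most $144r^4/\delta^2\le C\Lambda^5/s^2$ steps, each with at most $2nQ$ choices.

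In the identity
$$\|y-x\|^2=\|y-p\|^2-2\langle y-p,x-p\rangle+\|x-p\|^2,$$
round the first term to a multiple of $\delta$, and replace $y$ by $\hat y$ in the second. The error is at most $\alpha\ell^2$. Consequently, a set of at most $\exp(C\Lambda^6/s^2)$ vectors in $[0,1]^n$ approximates every $(\chi_i^{\tau_j}(y))_i$ within $\alpha$ in each coordinate.

Under (E3), this approximation changes the sum in (E4) by at most $sn/32$. For each approximating vector, the sum exceeds $sn/32$ in absolute value with probability at most $2\exp(-s^2n/4096)$. Since $s^4n\ge\Lambda^8$, the union bound over all vectors, centers and stages is $o(1)$. Fix signs for which (E1)–(E4) hold.

*4) Properties (a) and (c).* By (E3), $\|\theta\|^2\le6n$. By (E2), on $B(\theta,\sqrt n/4)$ we have $\chi_i^\infty=1$, $W=0$ and $\varrho=1$, so $\Theta=\theta$ there. Property (c) follows from (E2) and $Mnk\ge X$.

Almost everywhere, $\|\nabla\psi_j\|\le(\psi_j+\delta_0)/\ell$. Also $\sum_l|\partial\phi_l/\partial\psi_j|\le2\prod_{l<j}(1-\psi_l)$. Hence
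$$\sum_l\|\nabla\phi_l\|\le\frac2\ell\Big(\sum_j\phi_j+N\delta_0\Big)\le\frac4\ell .$$
Each $\chi_i^\tau$ is $(2/\ell)$-Lipschitz, so $W_i$ is $\frac14$-Lipschitz. The Lipschitz constant of $\Theta_i$ is therefore at most
$$\frac14+\frac{8\sqrt\Lambda}\ell+\frac{4\sqrt\Lambda+\ell}{\sqrt n}\le\frac12 .$$
The factor $\varrho$ makes $\Theta$ vanish outside $B(0,4\sqrt n)$. This proves (a).

*5) Property (b).* Suppose that $\phi_j(y)>0$. Then $y\in B(p_j,3r)$, and no earlier center is within distance $2r$ of $y$. By Claim 1(ii), $y$ was not popular before round $\tau_j$. Thus $\chi_i^{\tau_j}(y)=1$ for all but at most $\beta n$ agents.

Split $y-\theta=(p_j-m_{t_j})+(y-p_j)+(m_{t_j}-\theta)$. By (E1) and (E4),
$$\sum_i\chi_i^{\tau_j}(y)v_{j,i}(y_i-\theta_i)\ge\Big(\frac14-\beta\Big)sn-3r\sqrt n-\frac{sn}{16}\ge\frac{sn}8 .$$

Let $\tilde f_i(y)=y_i-\chi_i^\infty(y)\theta_i+W_i(y)$ and $I=\{i:\chi_i^\infty(y)<1\}$. Young's inequality gives
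$$\langle\tilde f(y),y-\theta\rangle\ge\frac12\|y-\theta\|^2-\frac12\sum_{i\in I}\theta_i^2+\frac{\ell sn}{192}\sum_j\phi_j(y).$$
There are three cases.

- If $I=\emptyset$, the negative term vanishes.
- If $0<|I|<\beta n$, then $y$ is within distance $\ell$ of a query, so $\|y-\theta\|\ge\sqrt n/4$ by (E2). By (E3), $\frac12\sum_{i\in I}\theta_i^2\le3\sqrt\beta\,n\le\frac14\|y-\theta\|^2$.
- If $|I|\ge\beta n$, then $y$ is popular in the last round, so $\sum_j\phi_j(y)=1$. The last term exceeds $3n\ge\frac12\|\theta\|^2$, because $\ell s\ge5000\Lambda^3$.

So $\tilde f$ satisfies (b). Finally, $f(y)=\varrho(y)\tilde f(y)+(1-\varrho(y))y$. Wherever $\varrho(y)<1$ we have $\|y\|\ge\|\theta\|$, and hence $\langle y,y-\theta\rangle\ge\frac12\|y-\theta\|^2$. Thus $f$ satisfies (b) as well. ∎
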